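# Sharp Convergence Rates for Adaptive Fourier Series and Asymptotically Optimal Takenaka–Malmquist Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Takenaka–Malmquist expansions of functions in $H^2$ whose complex Fourier coefficients satisfy $|\Delta^m c_k|\le w_k$. Here $m\ge1$, and $(w_k)$ is regularly varying of index $-p/2$ with $p>2m+1$. We show that one explicit basis gives the $L^2$-error $O(\sqrt N\,w_N)$ on all these classes, and that no choice of zeros improves this order on any of them. Under the hypotheses of a theorem of Plonka and Pototskaia, this replaces their rate $N^{-\alpha}$ by the sharp rate $N^{-\lfloor\alpha\rfloor-3/2}(\log N)^{-\alpha}$.

For zeros prescribed independently of the function, we prove that the smallest worst-case error is asymptotic to $\kappa\sqrt N\,w_N$ with an explicit constant $\kappa=\kappa(m,p)$. We construct a basis, depending only on $m$ and $p$, that attains this constant. Adapting the zeros to the function lowers the worst-case constant strictly, but by a factor smaller than $\sqrt{ep}$.

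**Keywords** Adaptive Fourier sum · Takenaka–Malmquist basis · Rational approximation · Exponential sums · Sharp constant · Blaschke products

**Mathematics Subject Classification** 41A20 · 41A25 · 41A44 · 42A16 · 30J10

## 1 Introduction

This paper determines how fast adaptive Fourier sums can converge when a finite difference of the classical Fourier coefficients has a given decay.

We first fix the notation. Let $\mathbb D$ be the open unit disc, and parametrize the circle $\mathbb T$ by $z=e^{it}$, $t\in(-\pi,\pi]$. The norm $\|\cdot\|$ and the inner product are those of $L^2(\mathbb T,dt/2\pi)$. Every real function in $L^2$ has the form $2\operatorname{Re}f$ with $f(z)=\sum_{k\ge0}c_kz^k$ in the Hardy space $H^2$, so we work in $H^2$ throughout. Points $z_0,z_1,\dots\in\mathbb D$, called zeros and not necessarily distinct, determine the orthonormal Takenaka–Malmquist system and the adaptive Fourier sums

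$$
B_\ell(z)=\frac{\sqrt{1-|z_\ell|^2}}{1-z_\ell z}\prod_{k=0}^{\ell-1}\frac{z-\bar z_k}{1-z_kz},
\qquad f_N=\sum_{\ell=0}^N\langle f,B_\ell\rangle B_\ell .
$$

We put $E_N(f)=\inf_{z_0,\dots,z_N}\|f-f_N\|$. This is also the error of best $\ell^2$-approximation of $(c_k)$ by exponential sums with $N+1$ terms.

Let $\Delta c_k=c_{k+1}-c_k$. Plonka and Pototskaia [13, Theorem 3.5] proved that, for $\alpha>1/2$, the conditions

$$
\Delta^jc_k=O\big(k^{-1-j}(\log k)^{-\alpha}\big),\qquad j=0,\dots,\lfloor\alpha\rfloor+1, \tag{1.1}
$$

imply $E_N(f)=O(N^{-\alpha})$. Their zeros depend on both $f$ and $N$. They bound $E_N(f)$ by a singular value of the Hankel matrix $(c_{j+k})$ and then apply estimates of Pushnitski and Yafaev [14]. That route cannot give more, since for $c_k=k^{-1}(\log k)^{-\alpha}$ the singular values have exact order $N^{-\alpha}$, see [15].

We ask for the true rate, for its constant, and for the benefit of letting the zeros depend on $f$. Throughout the paper, $m\ge1$ is an integer, $p>2m+1$, and $(w_k)_{k\ge0}$ is a positive sequence that is regularly varying of index $-p/2$. This means that $w_{\lfloor xN\rfloor}/w_N\to x^{-p/2}$ for all $x>0$. We set

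$$
\mathcal W=\{f\in H^2:\ |\Delta^mc_k|\le w_k\text{ for all }k\ge0\},\qquad r_N=\sqrt N\,w_N,
$$

where the coefficients are complex. Condition (1.1) corresponds to $m=\lfloor\alpha\rfloor+1$ and $p=2m+2$, with $w_k$ a multiple of $(k+2)^{-m-1}(\log(k+2))^{-\alpha}$. The conditions of lower order follow from the highest one by summation. The worst-case errors for prescribed and for adapted zeros are

$$
E_N^{\rm pre}=\inf_{z_0,\dots,z_N}\ \sup_{f\in\mathcal W}\|f-f_N\|,
\qquad E_N^{\rm ad}=\sup_{f\in\mathcal W}E_N(f).
$$

We obtain three results. First, one explicit sequence of zeros in $[0,1)$, independent of $f$, $N$, $m$ and $w$, gives the error $O(r_N)$ on $\mathcal W$. A single $f\in\mathcal W$ satisfies $E_N(f)\ge c\,r_N$ for all $N\ge1$ (Theorem 3.2). Under (1.1) the sharp estimate is therefore

$$
\|f-f_N\|=O\big(N^{-\lfloor\alpha\rfloor-3/2}(\log N)^{-\alpha}\big). \tag{1.2}
$$

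Our second and main result (Theorem 4.1) is the asymptotic formula

$$
E_N^{\rm pre}\sim\kappa\, r_N
$$

with the explicit constant (4.1). It is attained by a fixed basis depending only on $m$ and $p$. Third, all limit points of $E_N^{\rm ad}/r_N$ lie in $[\kappa_1/\sqrt p,\ \kappa_1]$, where $\kappa_1$ is explicit and $\kappa/\sqrt e<\kappa_1<\kappa$ (Theorem 5.1). We do not determine the exact constant for adapted zeros.

The closest general result is Pekarskii's theorem [12]. For $s>0$ and $1/\sigma=s+1/2$, it states that $\sum_j(2^{js}E_{2^j}(f))^\sigma<\infty$ if and only if $f$ lies in the Hardy–Besov space $B^s_\sigma$. We expect that the upper order bound for adapted zeros can also be derived from it by interpolation. However, it supplies neither a fixed basis nor asymptotic constants. Optimal prescribed poles have been studied through $n$-widths for functions that continue analytically beyond the circle, see [5, 8]. Functions in $\mathcal W$ need not continue across any arc. Lower bounds for rational approximation in $H^2$ are given in [1, 2]. The ideas that we borrow are credited where they are used.

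The paper is organized as follows. Section 2 constructs bases whose zeros have a given distribution. Section 3 establishes the sharp order of convergence. Section 4 determines the constant for prescribed zeros, and Sect. 5 compares it with adapted zeros.

## 2 Adaptive Fourier Bases with a Given Distribution of Zeros

For $a\in\mathbb D$ let

$$
\beta_a(z)=\frac{z-\bar a}{1-az},\qquad Q_a(t)=\frac{1-|a|^2}{|1-ae^{it}|^2}.
$$

The Poisson kernel $Q_a$ has mean value $1$. If $b=\prod_{\ell=0}^N\beta_{z_\ell}$, then $B_0,\dots,B_N$ is an orthonormal basis of $\mathcal K_b=H^2\ominus bH^2$, and on $\mathbb T$ we have

$$
\frac{d}{dt}\arg b=|b'|=\sum_{\ell=0}^NQ_{z_\ell}=\sum_{\ell=0}^N|B_\ell|^2. \tag{2.1}
$$

Let $P_+$ be the orthogonal projection of $L^2$ onto $H^2$. For $q\in H^\infty$ and $u\in L^2$ write $T_qu=P_+(\bar qu)$. Then $T_qT_{\tilde q}=T_{q\tilde q}$, and

$$
\|f-f_N\|=\operatorname{dist}(f,\mathcal K_b)=\|T_bf\|. \tag{2.2}
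$$

Adding factors to $b$ does not increase $\|T_bu\|$. We let $\Delta$ act on $H^2$ through the coefficients, so that $\Delta=T_{z-1}$. This operator is injective on $H^2$.

Let $\nu=\sum_j\lambda_j\delta_{a_j}$ be a finite positive atomic measure on $\mathbb D$. We associate with it

$$
\phi_\nu=\sum_j\lambda_jQ_{a_j},\qquad b_{\nu,N}=\prod_j\beta_{a_j}^{\lfloor\lambda_jN\rfloor}.
$$

The function $\phi_\nu$ is lower semicontinuous with mean $\nu(\mathbb D)$, and $\deg b_{\nu,N}\le N\nu(\mathbb D)$.

**Algorithm 2.1** (Zeros generated by a probability measure $\nu$).

1. Sort the pairs $(j,l)$, $l=1,2,\dots$, by increasing $l/\lambda_j$, breaking ties by $j$.
2. Replace each pair $(j,l)$ by $a_j$, and call the resulting sequence $z_0,z_1,\dots$

At most $N$ pairs satisfy $l/\lambda_j\le N$. Hence $b_{\nu,N}$ divides $\prod_{\ell\le N}\beta_{z_\ell}$, and

$$
\|f-f_N\|\le\|T_{b_{\nu,N}}f\|. \tag{2.3}
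$$

Every atom recurs infinitely often, so $\sum(1-|z_\ell|)=\infty$ and the system is a basis of $H^2$.

The next lemma belongs to the theory of positive sums of Poisson kernels developed in [4, 7]. We include its short proof.

**Lemma 2.2** *Every integrable lower semicontinuous function $\phi:\mathbb T\to(0,\infty]$ equals $\phi_\nu$ for some finite positive atomic measure $\nu$.*

**Proof** Choose continuous functions $0<g_1<g_2<\cdots$ converging pointwise to $\phi$. A positive continuous function is a uniform limit of finite positive combinations of the $Q_a$, namely of Riemann sums of its Poisson integral. Put $\Sigma_0=0$. Given $\Sigma_{j-1}<g_j$, approximate $(g_j+g_{j+1})/2-\Sigma_{j-1}$ by such a combination and add it to $\Sigma_{j-1}$. This gives $\Sigma_j$ with $g_j<\Sigma_j<g_{j+1}$. Thus $\Sigma_j\uparrow\phi$, and the total mass is finite by monotone convergence. $\square$

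For $0<\theta<1$ let

$$
\nu_\theta=\sum_{n\ge0}2^{-n(1-\theta)}\delta_{1-2^{-n}}.
$$

We have $Q_{1-2^{-n}}(t)\le C\min(2^n,2^{-n}t^{-2})$ and $Q_{1-2^{-n}}(0)\ge2^n$. Therefore $\phi_{\nu_\theta}$ is continuous for $t\ne0$, and

$$
\phi_{\nu_\theta}(t)\le C|t|^{-\theta},\qquad \phi_{\nu_\theta}(0)=\infty. \tag{2.4}
$$

We call a finite positive atomic measure $\nu$ *admissible* if $\nu\ge\gamma\nu_\theta$ for some $\gamma>0$ and some $\theta$ with $2m/(p-1)<\theta<1$. The probability measure

$$
\nu_*=\sum_{n\ge0}\frac{\delta_{1-2^{-n}}}{(n+1)(n+2)}
$$

is admissible for all $m$ and $p>2m+1$. It generates the zeros $0,0,0,\frac12,0,0,0,\frac12,\frac34,\dots$

## 3 The Order of Convergence of Adaptive Fourier Sums

We use two standard properties of regular variation [3, Theorems 1.5.2 and 1.5.6]. The convergence $w_{\lfloor xN\rfloor}/w_N\to x^{-p/2}$ is uniform on compact subsets of $(0,\infty)$. Moreover, for each $\epsilon>0$,

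$$
w_K/w_N\le C_\epsilon(K/N)^{-p/2}\max(K/N,N/K)^\epsilon,\qquad K,N\ge1. \tag{3.1}
$$

### 3.1 An Estimate for Polynomials

**Lemma 3.1** *Let $\nu\ge\gamma\nu_\theta$ be admissible and let $l\ge1$ be an integer. There are $C,c>0$ such that, for all integers $N\ge1$ and $K\ge2$ and all polynomials $g$ of degree less than $K$,*

$$
\|T_{b_{\nu,N}}g\|\le C(K/N)^{l/\theta}e^{-cN/K}\|\Delta^lg\|.
$$

**Proof** Put $b=b_{\nu,N}$ and let $|z|=1-1/K$. Choose $n\ge0$ with $2^{-n}<|1-z|\le2^{1-n}$, and let $a=1-2^{-n}$. Then $|1-az|\le3\cdot2^{-n}$, so

$$
1-|\beta_a(z)|^2=\frac{(1-a^2)(1-|z|^2)}{|1-az|^2}\ge\frac{2^n}{9K}.
$$

The factor $\beta_a$ occurs in $b$ at least $\gamma N2^{-n(1-\theta)}-1$ times, and $2^n/K\le2$. With $v=(N/K)|1-z|^{-\theta}\ge N/(2K)$, it follows that

$$
\frac{|b(z)|}{|1-z|^l}\le e^{1/9}(K/N)^{l/\theta}v^{l/\theta}e^{-\gamma v/18}\le C(K/N)^{l/\theta}e^{-cN/K}. \tag{3.2}
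$$

Let $u\in H^2$ with $\|u\|=1$, and write $bu/(z-1)^l=\sum U_kz^k$ in $\mathbb D$. Summation by parts gives

$$
\langle T_bg,u\rangle=\langle g,bu\rangle=\sum_{k<K}(\Delta^lg)_k\,\overline{U_k}.
$$

For $k<K$ we have $(1-1/K)^k\ge1/e$. By Parseval's identity on $|z|=1-1/K$, the quantity $(\sum_{k<K}|U_k|^2)^{1/2}$ is thus at most $e$ times the right side of (3.2). The Cauchy–Schwarz inequality completes the proof. $\square$

### 3.2 Decay of the Error

Let $f\in\mathcal W$ and $d_k=\Delta^mc_k$. For $\Omega\subset\mathbb N_0$ let $f^\Omega$ be the function in $H^2$ with

$$
\Delta^mf^\Omega=\sum_{k\in\Omega}d_kz^k.
$$

To see that it exists, consider the blocks $\Omega_K=\{k\in\Omega:K/2\le k+1<K\}$ for $K=2,4,8,\dots$ Summing $m$ times gives a polynomial $f^{\Omega_K}$ of degree less than $K$ and norm at most $K^m\|\Delta^mf^{\Omega_K}\|\le CK^{m}r_K$. These norms are summable because $p>2m+1$, and so $f^\Omega=\sum_Kf^{\Omega_K}$. Injectivity of $\Delta$ gives uniqueness and $f^{\mathbb N_0}=f$.

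Let $\nu$ be admissible and put $2\epsilon_0=(p-1)/2-m/\theta>0$. Lemma 3.1 with $l=m$ and (3.1) with $\epsilon=\epsilon_0$ yield

$$
\|T_{b_{\nu,N}}f^{\Omega_K}\|\le C\min(K/N,N/K)^{\epsilon_0}\,r_N, \tag{3.3}
$$

where $C$ is independent of $f$, $\Omega$, $K$ and $N$.

**Theorem 3.2** *Let $m\ge1$, and let $(w_k)$ be positive and regularly varying of index $-p/2$ with $p>2m+1$.*

1. *For the basis generated by $\nu_*$, we have $\sup_{f\in\mathcal W}\|f-f_N\|\le Cr_N$ for all $N\ge1$.*
2. *There are $f\in\mathcal W$ and $c>0$ such that $E_N(f)\ge c\,r_N$ for all $N\ge1$.*

*In particular, for $\alpha>1/2$, condition (1.1) implies (1.2) for this basis. Under (1.1), the order in (1.2) cannot be improved by any choice of zeros.*

**Proof** 1. Sum (3.3) over the dyadic values of $K$ and use (2.3).

2. Put $c_0=0$ and $c_k=\delta w_ne^{\pi ik^2/n}$ for $n\le k<3n$, where $n=1,3,9,\dots$ Then $f\in H^2$ and $|\Delta^mc_k|\le C\delta w_k$, so $f\in\mathcal W$ for small $\delta>0$.

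Given $N$, let $n$ be the smallest power of $3$ with $n\ge2(N+1)$. Up to unitary diagonal factors, the Hankel matrix $(c_{n+j+l})_{j,l=0}^{n-1}$ equals $\delta w_n(e^{2\pi ijl/n})_{j,l}$. All its singular values are therefore $\delta w_n\sqrt n$.

The corresponding matrix for $f_N$ has rank at most $N+1$, since $\mathcal K_b$ has this dimension and is invariant under the backward shift. Each coefficient occurs at most $n$ times in these matrices. The Eckart–Young theorem for the Frobenius norm gives

$$
n\|f-f_N\|^2\ge\delta^2w_n^2\,n\,(n-N-1).
$$

Since $2(N+1)\le n\le6(N+1)$, the assertion follows. $\square$

**Remark 3.3** Geometric clustering of poles goes back to Newman [11]. For the use of Hankel singular values in lower bounds for the $H^2$-error, see [2] and the discussion in [1].

## 4 The Exact Constant for Prescribed Zeros

The function $h(t)=|1-e^{it}|^{-2m}$ is decreasing and strictly convex on $(0,\pi]$. Let $t_m\in(0,\pi)$ be the unique solution of

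$$
\tan(t_m/2)=m(\pi-t_m).
$$

Since $h'=-m\cot(t/2)\,h$, the tangent to $h$ at $t_m$ passes through $(\pi,0)$. We define

$$
\omega(t)=\big|h'(\min(|t|,t_m))\big|,\qquad M=\frac1\pi\int_0^\pi\omega(t)^{1/p}\,dt,\qquad
\kappa^2=\frac{\pi M^p}{p-1}, \tag{4.1}
$$

and put $\phi=\omega^{1/p}/M$, with $\phi(0)=\infty$. Then $\phi(t)\asymp|t|^{-(2m+1)/p}$, and $\phi$ has mean $1$.

**Theorem 4.1** *Let $m\ge1$, and let $(w_k)$ be positive and regularly varying of index $-p/2$ with $p>2m+1$. Then*

$$
\lim_{N\to\infty}\frac{E_N^{\rm pre}}{\sqrt N\,w_N}=\kappa .
$$

*There is an admissible probability measure $\nu$ with $\phi_\nu=\phi$, depending only on $m$ and $p$. The basis that it generates satisfies $\sup_{f\in\mathcal W}\|f-f_N\|\sim\kappa\sqrt N\,w_N$.*

The proof occupies the next three subsections.

### 4.1 An Extremal Problem on the Half-Line

Let $h_0=h$ on $(0,\pi)$ and $h_0=0$ on $[\pi,\infty)$. By convexity and the choice of $t_m$,

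$$
h_0(t)\ge\int_t^\pi\omega(u)\,du,\qquad 0<t\le\pi, \tag{4.2}
$$

with equality for $t\le t_m$ and for $t=\pi$. For $x>0$ set

$$
\tau_0(x)=\big|\{t\in(0,\pi):\phi(t)>x\}\big|,\qquad
\Lambda(x)=\int_0^\pi\min\big(M^p,x^{-p}\omega(u)\big)\,du .
$$

**Lemma 4.2** *For all $x,t>0$,*

$$
x^{-p}h_0(t)+M^pt\ge\Lambda(x). \tag{4.3}
$$

*Moreover,*

$$
\int_0^\infty\Lambda\,dx=\kappa^2+\pi M^p,\qquad
\int_0^\infty\tau_0\,dx=\pi,\qquad
\int_0^\infty x^{-p}h_0(\tau_0(x))\,dx=\kappa^2. \tag{4.4}
$$

**Proof** For $t\le\pi$, split the integral defining $\Lambda$ at $t$ and use (4.2). For $t>\pi$, use $\Lambda\le\pi M^p$. This proves (4.3).

The first two identities follow from Fubini's theorem, since $\omega=M^p\phi^p$ and $\int_0^\infty\min(1,(\phi/x)^p)\,dx=p\phi/(p-1)$. The values of $\tau_0$ lie in $(0,t_m]\cup\{\pi\}$, where (4.2) is an equality. The last integral in (4.4) therefore equals

$$
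\int_0^\pi\omega(u)\int_{\phi(u)}^\infty x^{-p}\,dx\,du=\frac{M^p}{p-1}\int_0^\pi\phi\,du=\kappa^2. \qquad\square
$$

### 4.2 The Upper Bound

We first show that $b_{\nu,N}$ captures the frequencies below $N\phi_\nu(t)$ near the point $t$. On the real line we use the transform $\hat g(t)=\int g(y)e^{iyt}\,dy$.

**Lemma 4.3** *Let $\nu$ be a finite positive atomic measure, $x>0$ and $\psi\in C(\mathbb T)$. Suppose that $\phi_\nu>x$ on $\operatorname{supp}\psi$. Then $\|T_{b_{\nu,N}}(\psi D)\|=o(1)\|D\|$ as $N\to\infty$, uniformly over the polynomials $D$ of degree at most $xN$.*

**Proof** By compactness, a finite partial sum of $\phi_\nu$ already exceeds $x$ on $\operatorname{supp}\psi$. Additional Blaschke factors do not increase the norm in question, so we may assume that $\nu$ has finitely many atoms. Then $\phi_\nu$ is smooth, and $(\arg b_{\nu,N})'=N\phi_\nu+O(1)$ by (2.1).

Take a Schwartz function $\zeta$ with $\hat\zeta=0$ on $(-\infty,x]$ and $\hat\zeta=1$ on $\phi_\nu(\operatorname{supp}\psi)$. Put

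$$
U=\bar\psi\, b_{\nu,N},\qquad U^*(t)=\int\zeta(y)\,U(t+y/N)\,dy .
$$

For each fixed $y$, the difference $U(t+y/N)-e^{iy\phi_\nu(t)}U(t)$ tends to $0$ uniformly in $t$. Since $\hat\zeta(\phi_\nu)U=U$, dominated convergence gives $\|U^*-U\|_\infty\to0$.

The Fourier coefficients of $U^*$ with index at most $xN$ vanish. Hence $P_+(\overline{U^*}D)=0$, and $\|P_+(\bar UD)\|\le\|U-U^*\|_\infty\|D\|$. $\square$

We state the upper bound for an average over several bases, because Sect. 5 needs this form.

**Proposition 4.4** *Let $\nu_1,\dots,\nu_n$ be admissible measures, and let*

$$
G(x)=\sup_{t\ne0}\ \frac{h(t)}n\,\#\{l:\phi_{\nu_l}(t)\le x\}.
$$

*Then*

$$
\limsup_{N\to\infty}\ r_N^{-2}\sup_{f\in\mathcal W}\frac1n\sum_{l=1}^n\|T_{b_{\nu_l,N}}f\|^2\le\int_0^\infty x^{-p}G(x)\,dx .
$$

**Proof** Define a seminorm on $L^2$ by $[u]^2=\frac1n\sum_l\|T_{b_{\nu_l,N}}u\|^2$. All estimates below are uniform in $f\in\mathcal W$.

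1. *Removal of very low and very high frequencies.* Fix $R>1$. Let $\Omega=\{k:N/R<k\le RN\}$, $g=f^\Omega$ and $D=\Delta^mg$. Both $g$ and $D$ are polynomials of degree at most $RN$, and $\|D\|\le C_Rr_N$. Apply (3.3) to the complement of $\Omega$, with the smallest of the exponents $\epsilon_0$. For $N\ge R$ this gives

$$
[f-g]\le CR^{-\epsilon_0}r_N .
$$

2. *Removal of the singularity at $t=0$.* Fix $\rho\in(1/2,1)$ and put

$$
v=\frac{1-z}{1-\rho z},\qquad q=1-v^m,\qquad s=(\rho z-1)^{-m}.
$$

On $\mathbb T$ we have $|1-\rho z|^2\ge\rho|1-z|^2$, so $|v|\le2$ and $|s|^2\le\rho^{-m}h$. From $1=q+(z-1)^ms$ we get $g=T_qg+T_sD$.

The identity $(1-z)(1-v)=(1-\rho)zv$ shows that $\|(z-1)q\|_\infty\le C(1-\rho)$. The function $T_qg$ is a polynomial of degree at most $RN$, and $\Delta^{m+1}T_qg=T_{(z-1)q}D$. Lemma 3.1 for differences of order $m+1$ therefore gives

$$
[T_qg]\le C_R(1-\rho)r_N .
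$$

It remains to estimate $[T_sD]=[\bar sD]$.

3. *The main term.* Take a geometric partition $1/R=x_0<\dots<x_J=R$ with ratio $\xi>1$. Write $D=\sum_jD_j$, where $D_j$ contains the frequencies in $(x_{j-1}N,x_jN]$.

Each set $\{\phi_{\nu_l}\le x_j\}$ is compact and omits $0$. Given $\eta>0$, choose continuous functions $0\le\chi_{lj}\le1$ that equal $1$ near these sets and satisfy

$$
\frac hn\sum_l\chi_{lj}^2\le G(x_j)+\eta .
$$

Such a choice is possible. Indeed, replace $\chi_{lj}$ by the indicators of shrinking closed neighbourhoods of the sets. The left side then runs through a decreasing family of upper semicontinuous functions on $\mathbb T$, whose maxima converge to $G(x_j)$.

By Lemma 4.3,

$$
\|T_{b_{\nu_l,N}}(\bar sD)\|\le\Big\|\sum_j\chi_{lj}\bar sD_j\Big\|+o(r_N).
$$

For $j\ne j'$ and any fixed $\psi\in C(\mathbb T)$, we have $\langle\psi D_j,D_{j'}\rangle=o(r_N^2)$. For a trigonometric polynomial $\psi$, this inner product consists of $O(1)$ terms of size $O(w_N^2)$. The general case follows by uniform approximation. Consequently,

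$$
[\bar sD]^2\le\rho^{-m}r_N^2\sum_j\big(G(x_j)+\eta\big)\int_{x_{j-1}}^{x_j}x^{-p}\,dx+o(r_N^2).
$$

As $G$ is nondecreasing,

$$
\sum_jG(x_j)\int_{x_{j-1}}^{x_j}x^{-p}\,dx\le\xi^{p-1}\int_0^\infty x^{-p}G(x)\,dx.
$$

Now let $N\to\infty$, $\eta\to0$, $\xi\to1$, $\rho\to1$ and $R\to\infty$, in this order. $\square$

**Proof of the upper bound in Theorem 4.1** The number $\theta=(2m+1)/p$ lies in $(2m/(p-1),1)$. By (2.4), we have $\phi-\gamma\phi_{\nu_\theta}\ge\phi/2$ for $t\ne0$ if $\gamma>0$ is small. Give this difference the value $\infty$ at $0$, apply Lemma 2.2, and add $\gamma\nu_\theta$. We obtain an admissible probability measure with $\phi_\nu=\phi$.

For this single measure, $G(x)=h_0(\tau_0(x))$. Proposition 4.4, (2.3) and (4.4) give $\limsup r_N^{-1}\sup_{f\in\mathcal W}\|f-f_N\|\le\kappa$. $\square$

### 4.3 The Lower Bound

The lower bound must hold for arbitrary zeros, including irregular ones very close to $\mathbb T$. We construct unfavourable sequences $\Delta^mc_k$ by sampling a Blaschke product in the *index variable* $k$. The following lemma rests on the Borsuk argument of Fisher and Micchelli [5].

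**Lemma 4.5** *Given $k_1,\dots,k_n\in L^1(\mathbb R)$, there is a Blaschke product $\Theta$ of the lower half-plane, of degree at most $n$, such that $\int\Theta k_j\,dy=0$ for all $j$. Unimodular constants count as products of degree $0$.*

**Proof** By conformal mapping we may work in $\mathbb D$. Let $a$ be a unit vector in $\mathbb C^{n+1}$. By the Carathéodory–Fejér theorem (see [6, Chap. IV]), there is a unique $u_a\in H^\infty$ of least norm whose first $n+1$ Taylor coefficients are $a$. Moreover, $u_a/\|u_a\|_\infty$ is a Blaschke product of degree at most $n$.

The quantity $\|u_a\|_\infty$ is a quotient norm of $a$, and so it is continuous. By uniqueness and weak-* compactness, $a\mapsto u_a/\|u_a\|_\infty$ is odd and weak-* continuous. The $n$ integrals thus define an odd continuous map $S^{2n+1}\to\mathbb C^n$. It has a zero by the Borsuk–Ulam theorem. $\square$

**Proof of the lower bound in Theorem 4.1** Let $b=b_N$ be any Blaschke product of degree $N+1$, and put $e_N=\sup_{f\in\mathcal W}\operatorname{dist}(f,\mathcal K_b)$. Conjugating all coefficients preserves $\mathcal W$ and replaces $|b'(e^{it})|$ by $|b'(e^{-it})|$. We may therefore assume that

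$$
\frac1{2\pi}\int_0^\pi|b'|\,dt\le\frac{N+1}2. \tag{4.5}
$$

Fix $0<x_0<\dots<x_J$ and functions $\sigma_j\in C_c^\infty(x_{j-1},x_j)$ with $0\le\sigma_j\le1$. Put $s_j=\int\sigma_j^2$. Fix also $\epsilon,\eta\in(0,1)$, and a function $\chi\in C_c^\infty(0,\pi)$ with $0\le\chi\le1$ and $\chi=1$ on $[\epsilon/2,\pi-\epsilon]$. For a finite Blaschke product $\Theta$ of the lower half-plane, define

$$
g_j(y)=\sigma_j(y/N)\,e^{-i\epsilon y}\,\Theta(y),\qquad g=\sum_jx_j^{-p/2}g_j,\qquad
F(t)=\frac{\chi(t)\,\hat g(t)}{(e^{-it}-1)^m}.
$$

We regard $F$ as a function on $\mathbb T$. All error terms below are uniform in $b$ and $\Theta$.

1. *The function $F$ is close to a slight enlargement of $\mathcal K_b$.* For $0\le u\le1$ let $D_u=\sum_{k\ge0}g(k+u)z^k$, and let $f_u$ be the polynomial with $\Delta^mf_u=D_u$. The support of $\sigma_j$ lies strictly to the left of $x_j$. Regular variation therefore gives $w_Nf_u\in\mathcal W$ for all $u$, once $N$ is large. Thus $\operatorname{dist}(f_u,\mathcal K_b)\le e_N/w_N$. With $\psi_u(t)=e^{iut}\chi(t)(e^{-it}-1)^{-m}$ we have the exact identity

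$$
F=\int_0^1\psi_uD_u\,du .
$$

The family $\{\psi_u\}$ is compact in $C(\mathbb T)$. Hence there are an integer $L\ge m$, independent of $N$, and trigonometric polynomials $q_u$ of degree at most $L-m$ such that $\|q_u-\psi_u\|_\infty\le\eta$. Then $\tilde q_u=(\bar z-1)^mq_u$ has degree at most $L$, and $\|\tilde q_u\|_\infty\le1+2^m\eta$.

The function $(\bar z-1)^mf_u-D_u$ has frequencies in $[-m,-1]$. So $\tilde q_uf_u-q_uD_u$ is a trigonometric polynomial of degree at most $L$. The space

$$
V=z^{-L}H^2\ominus z^{L+1}bH^2=z^{-L}\mathcal K_{z^{2L+1}b}
$$

contains all trigonometric polynomials of degree at most $L$. It also contains $z^l\mathcal K_b$ for $|l|\le L$. Since $\|D_u\|\le C\sqrt N$, integration over $u$ gives

$$
\operatorname{dist}(F,V)\le(1+2^m\eta)\,e_N/w_N+C\eta\sqrt N, \tag{4.6}
$$

where $C$ does not depend on $\eta$.

2. *About $N/2$ linear conditions make $F$ almost orthogonal to $V$.* We count eigenvalues by comparing two traces, as in Landau [10]. Let $\Pi$ be the orthogonal projection onto $V$, let $Y$ be multiplication by the indicator of $(0,\pi)$, and put $A=Y\Pi Y$. Then $0\le A\le I$. By (2.1) and (4.5),

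$$
\operatorname{tr}A=\frac1{2\pi}\int_0^\pi\big(|b'|+2L+1\big)\,dt\le\frac N2+L+1 .
$$

Choose a real $\chi_1\in C_c^\infty(0,\pi)$ equal to $1$ on $\operatorname{supp}\chi$, and put $A_1=\chi_1(A-A^2)\chi_1\ge0$. The projection $\Pi$ is a difference of two operators of the form $UP_+\bar U$ with $|U|=1$. Its commutator with $\chi_1$ thus has Hilbert–Schmidt norm at most $2\|P_+\chi_1-\chi_1P_+\|_{\rm HS}$, which is finite because $\chi_1$ is smooth. Since $(I-Y)\chi_1=0$,

$$
\operatorname{tr}A_1=\|(I-Y)\Pi\chi_1\|_{\rm HS}^2=\|(I-Y)(\Pi\chi_1-\chi_1\Pi)\|_{\rm HS}^2=O(1).
$$

Consider the eigenvectors of $A$ with eigenvalue above $1-\eta$, together with those of $A_1$ with eigenvalue above $\eta^2$. They span a space of dimension

$$
n\le\frac{N}{2(1-\eta)}+O(1). \tag{4.7}
$$

The inner product of $F$ with a fixed vector is an integral of $\Theta$ against an $L^1$ function. By Lemma 4.5, we can choose $\Theta$ of degree at most $n$ so that $F$ is orthogonal to this space. As $F=\chi_1F=YF$, we obtain

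$$
\|\Pi F\|^2=\langle AF,F\rangle\le\eta^{-1}\langle(A-A^2)F,F\rangle=\eta^{-1}\langle A_1F,F\rangle\le\eta\|F\|^2 .
$$

Therefore

$$
\operatorname{dist}(F,V)^2\ge(1-\eta)\|F\|^2. \tag{4.8}
$$

3. *A product of this degree forces $F$ to be large.* Let $d\mu_j=|\hat g_j|^2dt/2\pi$ on $\mathbb R$. On the real line, $\Theta=e^{-i\vartheta}$ with $\vartheta'\ge0$ and $\int\vartheta'\le2\pi n$. Plancherel's theorem gives

$$
\mu_j(\mathbb R)=Ns_j,\qquad
\int t\,d\mu_j=\int ig_j'\bar g_j\,dy=\epsilon Ns_j+\int\sigma_j(y/N)^2\vartheta'(y)\,dy. \tag{4.9}
$$

We claim that the half-line $t<\epsilon/2$ is negligible for $\mu_j$. For such $t$ put $\lambda=\epsilon-t$ and $W(y)=e^{-i\lambda y}\Theta(y)$. Then $|W(y-iv)|\le e^{-\lambda v}$ for $v\ge0$. The primitive $i\int_0^\infty W(\cdot-iv)\,dv$ of $W$ obeys the same bound with an extra factor $1/\lambda$. Repeating this gives a second primitive bounded by $\lambda^{-2}$ on $\mathbb R$. Two integrations by parts yield $|\hat g_j(t)|\le\|\sigma_j''\|_{L^1}/(N\lambda^2)$. Hence

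$$
\int_{t<\epsilon/2}(1+|t|)\,d\mu_j=O(N^{-2}). \tag{4.10}
$$

View $\chi^2h$ as a function in $C_c^\infty(\mathbb R)$. Its Fourier transform decays rapidly, and the supports of the $g_j$ have mutual distances at least $cN$. The cross terms in $\|F\|^2$ are therefore bounded, and

$$
\|F\|^2=\sum_jx_j^{-p}\int\chi^2h\,d\mu_j+O(1).
$$

For $t\ge\epsilon/2$ we have $\chi(t)^2h(t)\ge h_0(t+\epsilon)$. So (4.3) gives

$$
x_j^{-p}\chi(t)^2h(t)\ge\Lambda(x_j)-M^p(t+\epsilon).
$$

Integrate this against $\mu_j$, and use (4.9), (4.10) and $\sum_j\sigma_j^2\le1$. We find

$$
\|F\|^2\ge N\sum_js_j\big(\Lambda(x_j)-2\epsilon M^p\big)-2\pi nM^p-O(1). \tag{4.11}
$$

4. *Conclusion.* Combine (4.6), (4.7), (4.8) and (4.11). Let $N\to\infty$, then $\eta\to0$, and then $\epsilon\to0$. This gives

$$
\liminf_{N\to\infty}\frac{e_N^2}{r_N^2}\ge\sum_js_j\Lambda(x_j)-\pi M^p .
$$

The function $\Lambda$ is continuous and integrable. By the choice of the $x_j$ and $\sigma_j$, the sum can be made arbitrarily close to $\int_0^\infty\Lambda\,dx=\kappa^2+\pi M^p$. As the products $b_N$ were arbitrary, $\liminf E_N^{\rm pre}/r_N\ge\kappa$. $\square$

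**Remark 4.6** Let $f\in H^2$ and suppose that $a=\limsup_k|\Delta^mc_k|/w_k$ is finite. Then the basis of Theorem 4.1 gives $\limsup_N\|f-f_N\|/r_N\le\kappa a$. To see this, apply the theorem to the weight $\max(|\Delta^mc_k|,(a+\epsilon)w_k)$ and let $\epsilon\to0$.

## 5 Comparison with Zeros Adapted to the Function

We now allow the zeros to depend on $f$, as in [13]. Define

$$
H(t)=\int_0^t\frac{du}{h(u)},\qquad M_1=\frac{p-1}{p\pi}\int_0^\pi H(t)^{-1/p}\,dt,\qquad
\kappa_1^2=\frac{\pi M_1^p}{p-1}.
$$

**Theorem 5.1** *Under the assumptions of Theorem 4.1,*

$$
\frac{\kappa_1}{\sqrt p}\le\liminf_{N\to\infty}\frac{E_N^{\rm ad}}{\sqrt N\,w_N}
\le\limsup_{N\to\infty}\frac{E_N^{\rm ad}}{\sqrt N\,w_N}\le\kappa_1,
\qquad\text{and}\qquad \frac{\kappa}{\sqrt e}<\kappa_1<\kappa .
$$

**Proof** Put $X(t)=H(t)^{-1/p}/M_1$ for $0<t\le\pi$. For $x\ge X(\pi)$, let $\tau(x)$ be the inverse function of $X$ and let $G_1(x)=h(\tau(x))$. For $0<x<X(\pi)$, let $\tau(x)=\pi$ and $G_1(x)=0$. The function $G_1$ is nondecreasing and right-continuous.

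For $x>X(\pi)$ we have $x^{-p}=M_1^pH(\tau(x))$, and differentiation gives

$$
x^{-p}G_1(x)=\frac{M_1^p}{p}\,x\,|\tau'(x)|. \tag{5.1}
$$

It follows that

$$
\int_0^\infty\tau\,dx=\int_0^\pi X\,dt=\frac{\pi p}{p-1},\qquad
\int_0^\infty x^{-p}G_1(x)\,dx=\kappa_1^2. \tag{5.2}
$$

1. *Comparison of the constants.* For all $x>0$,

$$
x^{-p}h_0(\tau_0(x))+M_1^p\tau_0(x)\ge M_1^p\tau(x),
$$

with strict inequality when $\tau_0(x)<\pi$. This is clear if $\tau_0\ge\tau$. Otherwise it follows from $x^{-p}\ge M_1^pH(\tau)$ and $h(\tau_0)H(\tau)>\tau-\tau_0$. Integrating, and using (4.4) and (5.2), we get $\kappa^2>\kappa_1^2$.

Next insert $t=\tau(px/(p-1))$ in (4.3) and integrate over $x$. This gives $\kappa^2\le(p/(p-1))^{p-1}\kappa_1^2<e\kappa_1^2$.

2. *The upper bound.* We construct finitely many systems, one of which is good for each given $f$. For $t\ne0$ and $0<u\le1$ let

$$
\Phi(t,u)=\min\{x:G_1(x)\ge uh(t)\},
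$$

and put $\Phi(0,u)=\infty$. The function $\Phi$ is nondecreasing in $u$, and $X(\pi)\le\Phi(t,u)\le X(|t|)$. By Fubini's theorem and (5.2),

$$
\begin{aligned}
\frac1\pi\int_0^\pi\!\!\int_0^1\Phi\,du\,dt
&=\frac1\pi\int_0^\infty\!\!\int_0^\pi\Big(1-\frac{G_1(x)}{h(t)}\Big)_+dt\,dx\\
&=\frac1\pi\int_0^\infty\big(\tau-G_1H(\tau)\big)\,dx=\frac p{p-1}-\frac1{p-1}=1 .
\end{aligned}
$$

Fix $n$. The average of the functions $\Phi(\cdot,l/n)$, $l=1,\dots,n$, is at most $\int_0^1\Phi\,du+X(|t|)/n$. Its mean is therefore less than $1+2/n$.

Divide $\mathbb T$ into $nL$ equal arcs. On the $j$-th arc put $\Phi_l=\Phi(\cdot,l'/n)$, where $l'\in\{1,\dots,n\}$ and $l'\equiv l+j\pmod n$. As $L\to\infty$, the indicator of each residue class of arcs tends weak-* to $1/n$. So for large $L$, every $\Phi_l$ has mean less than $1+2/n$.

By the Vitali–Carathéodory theorem, $\Phi_l$ has a lower semicontinuous majorant with the same property. Apply Lemma 2.2 to it, and add a small multiple of $\nu_*$. We obtain admissible measures $\nu_1,\dots,\nu_n$ of mass less than $1+2/n$ with $\phi_{\nu_l}\ge\Phi_l$. They satisfy

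$$
\#\{l:\phi_{\nu_l}(t)\le x\}\le\#\{l:\Phi(t,l/n)\le x\}\le nG_1(x)/h(t).
$$

Thus $G\le G_1$ in Proposition 4.4. With $N'=\lfloor N/(1+2/n)\rfloor$, each $b_{\nu_l,N'}$ has degree at most $N$. Hence

$$
E_N(f)^2\le\frac1n\sum_l\|T_{b_{\nu_l,N'}}f\|^2 .
$$

Proposition 4.4 and (5.2) give $\limsup E_N^{\rm ad}/r_N\le(1+2/n)^{(p-1)/2}\kappa_1$. Now let $n\to\infty$.

3. *A test function for the lower bound.* Fix $\eta\in(0,1/3)$. Partition an interval $(\delta,\pi)$, $\delta>0$, into short intervals and bisect each of them. Let $J_j$ be the images under $X$ of the open halves, and put $x_j=\sup J_j$.

Define $\ell_j$ on $J_j$ as $\tau$ followed by an affine map. This map sends a left half onto the whole short interval, and a right half onto the negative of that interval. The smooth maps $\ell_j$ then have disjoint ranges in $(-\pi,\pi)$, and $|\ell_j'|=2|\tau'|>0$.

Choose $\delta$ and then the mesh small. We can arrange that $\inf J_j\ge(1-\eta)x_j$ and $h(\ell_j)\ge(1-\eta)G_1$ on $J_j$. By (5.2), we can also find $0\le a_j\in C_c^\infty(J_j)$ with

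$$
a_j(x)^2\le(1-2\eta)\,x^{-p}G_1(x),\qquad \sum_j\int a_j^2\,dx\ge(1-3\eta)\kappa_1^2 .
$$

Let $\Psi_j'=\ell_j$, and define

$$
S_j(z)=\sum_ka_j(k/N)\,e^{-iN\Psi_j(k/N)}z^k,\qquad S=\sum_jS_j .
$$

For $x=k/N\in J_j$, the $m$-th difference of the coefficients of $S_j$ has modulus $a_j(x)h(\ell_j(x))^{-1/2}+O(1/N)$. It vanishes for all other $k$ when $N$ is large. Hence $w_NS\in\mathcal W$ for large $N$.

By Poisson summation,

$$
S_j(e^{it})=N\sum_{l\in\mathbb Z}\int a_j(x)\,e^{iN((t+2\pi l)x-\Psi_j(x))}\,dx .
$$

For $|t|\le\pi$ and $l\ne0$, the derivative $t+2\pi l-\ell_j(x)$ has modulus at least $c|l|$ on $\operatorname{supp}a_j$. Two integrations by parts show that these terms contribute $O(1)$ in total. To the term $l=0$ we apply the method of stationary phase with a parameter [9, Sect. 7.7]. Uniformly in $t$, it gives

$$
|S_j(e^{it})|=a_j(x)\big(2\pi N/|\ell_j'(x)|\big)^{1/2}+O(1)\qquad\text{for }t=\ell_j(x).
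$$

It also gives $S_j=O(1)$ outside the compact set $I_j=\ell_j(\operatorname{supp}a_j)$. The sets $I_j$ are disjoint, so (5.1) yields

$$
\sum_j\frac{|S_j|^2}{Nx_j}\le\frac{\pi M_1^p}p+o(1)=\Big(1-\frac1p\Big)\kappa_1^2+o(1)
\quad\text{uniformly on }\mathbb T. \tag{5.3}
$$

4. *The lower bound.* Let $b$ be any Blaschke product of degree $N+1$, and fix $\epsilon>0$. Choose nonnegative trigonometric polynomials $\chi_j$ with $\sum_j\chi_j\le1$ and $\chi_j\ge1-\epsilon$ on $I_j$. Fejér means of a suitable partition of unity will do. Let $L$ bound their degrees, and put $\tilde b=z^Lb$.

Then $z^L\chi_j\in H^\infty$, and $\|\chi_jS-S_j\|\le C\epsilon\sqrt N+O(1)$ with $C$ independent of $\epsilon$. Therefore

$$
\|T_bS\|^2\ge\sum_j\|T_{z^L\chi_j}T_bS\|^2=\sum_j\|T_{\tilde b}(\chi_jS)\|^2
\ge\sum_j\|T_{\tilde b}S_j\|^2-C\epsilon N-O(\sqrt N). \tag{5.4}
$$

We finish with a weighted form of the winding number formula, which is used for lower bounds in [1]. Let $u_k$ be the Fourier coefficients of $S_j/\tilde b$ on $\mathbb T$. They vanish for $k>Nx_j$, and $S_j$ has no frequencies below $(1-\eta)Nx_j$. By Parseval's identity and (2.1),

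$$
\begin{aligned}
Nx_j\|T_{\tilde b}S_j\|^2\ge\sum_{k\in\mathbb Z}k|u_k|^2
&=\langle-i\partial_tS_j,S_j\rangle-\frac1{2\pi}\int_{-\pi}^{\pi}|\tilde b'|\,|S_j|^2dt\\
&\ge(1-\eta)Nx_j\|S_j\|^2-\frac1{2\pi}\int_{-\pi}^{\pi}|\tilde b'|\,|S_j|^2dt .
\end{aligned}
$$

Divide by $Nx_j$ and sum over $j$. We have $\|S_j\|^2/N\to\int a_j^2$, and $|\tilde b'|$ has mean $N+L+1$. All error terms are uniform in $b$. So (5.3) and (5.4) give

$$
\liminf_{N\to\infty}\frac{E_N(w_NS)^2}{r_N^2}\ge(1-\eta)(1-3\eta)\kappa_1^2-\Big(1-\frac1p\Big)\kappa_1^2-C\epsilon .
$$

Letting $\epsilon\to0$ and then $\eta\to0$ leaves $\kappa_1^2/p$. $\square$

**Example 5.2** Let $1/2<\alpha<1$, so that (1.1) corresponds to $m=1$ and $p=4$. Take $w_k=(k+2)^{-2}(\log(k+2))^{-\alpha}$. The bound of [13] is $O(N^{-\alpha})$, whereas $r_N\sim N^{-3/2}(\log N)^{-\alpha}$. Here $t_1\approx1.835$ and $H(t)=2(t-\sin t)$. Evaluating the integrals gives $\kappa\approx4.38$ and $\kappa_1\approx2.95$. Thus $E_N^{\rm pre}/r_N$ tends to about $4.38$, and the limit points of $E_N^{\rm ad}/r_N$ lie between about $1.47$ and $2.95$.

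## 6 Conclusion

On the classes $\mathcal W$, the best worst-case $L^2$-rate of adaptive Fourier sums is $\sqrt N\,w_N$. This rate does not require zeros that depend on the function or on $N$, since one basis with zeros of the form $1-2^{-n}$ attains it on every class. For prescribed zeros, the best asymptotic constant is $\kappa$. It is attained by the basis of Theorem 4.1, whose measure of zeros satisfies $\phi_\nu=\omega^{1/p}/M$.

Adapted zeros give a strictly smaller worst-case constant, which Theorem 5.1 locates within a factor $\sqrt p$. Whether $E_N^{\rm ad}/r_N$ converges, and to which value, remains open.
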